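# Metastability of the JKO Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the free energy of a potential $E$ at inverse temperature $\beta$, the Jordan–Kinderlehrer–Otto (JKO) scheme fixes the Gibbs measure at every step size $\eta$. Its implicit bias therefore lies in how long it stays near a local minimum and where it goes next. We study both questions as $\beta\to\infty$ with $\eta$ fixed, on any closed Riemannian manifold.

First, we prove an Arrhenius law for every $\eta>0$ and every continuous $E$. The barrier is a min–max over paths that may jump, paying for their jumps out of the energy they eventually release. The scheme thus *tunnels*: it can escape exponentially faster than Langevin dynamics, and to a different minimum. We deduce the exact exponential order of its mixing time and its critical cooling constant for annealing.

Second, when $\eta\,\mathrm{Hess}\,E\succ-g$ there is no tunnelling, and we prove an Eyring–Kramers law. The classical rate through a saddle with unstable eigenvalue $-\lambda$ is multiplied by a universal factor $K(\eta\lambda)>1$.

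## 1. Introduction

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d$, and let $E:M\to\mathbb R$ be continuous. Sampling from the Gibbs measure $\pi_\beta\propto e^{-\beta E}$ amounts to minimizing the free energy
$$J_\beta(\rho)=\int_M E\rho\,dx+\beta^{-1}\int_M\rho\log\rho\,dx .$$
For smooth $E$, the Wasserstein gradient flow of $J_\beta$ is the law of the Langevin diffusion $dX=-\nabla E\,dt+\sqrt{2/\beta}\,dW$. The JKO scheme [13] discretizes this flow by
$$\rho_{k+1}=\operatorname*{argmin}_{\rho}\Big\{J_\beta(\rho)+\frac1{2\eta}W_2^2(\rho_k,\rho)\Big\}.\tag{1}$$

Halmos and Hanin [9] asked how (1) is biased relative to the flow. Their answer is the modified energy $J^\eta=J-\frac\eta4|\partial J|^2$, obtained by expanding as $\eta\to0$ on a bounded time interval. For nonconvex $E$ one also wants to know whether the bias changes which minima trap the dynamics, for how long, and which minimum is found next. These events take a time exponential in $\beta$, and such an expansion does not reach them.

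For the flow, the answers are classical. Escape from a well of depth $D$ takes time $e^{\beta D+o(\beta)}$ [7], the prefactor is given by the Eyring–Kramers formula [14, 3, 4, 10], and the deepest trap fixes the critical cooling schedule [8, 11]. The Kramers limit was derived from the Wasserstein structure in [1], and its consequences for gradient flow samplers are discussed in [15].

These works concern linear evolutions, whereas (1) is nonlinear in $\rho_k$ and has no transition kernel. JKO can also depart from its flow in singular limits, as it does under homogenization [6]. Here we determine its metastable behavior at a fixed step size.

Throughout, $c(x,y)=d_g(x,y)^2/2\eta$. For a signed measure $\nu$ we write $\|\nu\|=|\nu|(M)$ and $\|\nu\|_+=\nu_+(M)$. Convergence of measures is weak convergence unless a norm is shown.

### 1.1. Main Result: The Arrhenius Law of JKO

**Definition 1 (Barrier and Depth).** A *route* from $x$ to $y$ is a finite list of continuous paths $\gamma_0,\dots,\gamma_n:[0,1]\to M$ with $\gamma_0(0)=x$ and $\gamma_n(1)=y$. The route jumps from the end of each path to the start of the next. Its *tolls* and *height* are
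$$C_i=\sum_{l=1}^i c\big(\gamma_{l-1}(1),\gamma_l(0)\big),\qquad \max_{0\le i\le n}\big\{\max E\circ\gamma_i+C_i\big\}-E(x).$$
The route is *affordable* if $C_n\le E(x)-E(y)$. The *barrier* $H_\eta(x,y)$ is the infimum of the heights of affordable routes from $x$ to $y$. The *depth* of $x$ is
$$D_\eta(x)=\inf\{H_\eta(x,y):E(y)<E(x)\}.$$
We use $\inf\emptyset=\infty$. Allowing only $n=0$ gives the classical barrier $H_0$ and depth $D_0$.

**Theorem 1 (Arrhenius Law).** *Fix $\eta>0$ and $h>0$, and let $\beta\to\infty$. Suppose that the initial measures, which may depend on $\beta$, converge to $\mu$, and that $\beta^{-1}\log k\to h$. Then every limit point of $\rho_k$ is supported in*
$$\big\{y:\ H_\eta(x,y)\le h\le D_\eta(y)\ \text{ for some }x\in\operatorname{supp}\mu\big\}.\tag{2}$$

After $e^{\beta h}$ steps, then, the mass has crossed no barrier higher than $h$ and has left every well shallower than $h$. Since the same barrier appears on both sides, the exponents below are exact.

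**Corollary 1.** *Suppose $E$ has finitely many local minimizers, at least two, with distinct values. Let $a_*$ be the global minimizer, let $a$ be any other local minimizer, and put $D^*_\eta=\max_{a\ne a_*}D_\eta(a)$.*

*(a) (Escape.) Let $\rho_0=\delta_a$ and $\beta^{-1}\log k\to h>0$. If $h<D_\eta(a)$, then $\rho_k\to\delta_a$. If $h>D_\eta(a)$, every limit point of $\rho_k$ is supported on local minimizers lower than $a$.*

*(b) (Mixing.) Let $k_{\rm mix}=\min\{k:\sup_{\rho_0}\|\rho_k-\pi_\beta\|\le\frac12\}$. Then $\beta^{-1}\log k_{\rm mix}\to D^*_\eta$.*

*(c) (Annealing.) Perform step $k$ at inverse temperature $\beta_k=h^{-1}\log(k+k_0)$, with $k_0\ge1$. If $h>D_\eta^*$, then $\rho_k\to\delta_{a_*}$ for every $\rho_0$. If $0<h<D_\eta(a)$ and $\rho_0=\delta_a$, then $\inf_k\rho_k(O)\to1$ as $k_0\to\infty$, for every neighborhood $O$ of $a$.*

We say that the scheme *tunnels* when $H_\eta<H_0$. This requires $E$ to be sufficiently concave somewhere.

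**Proposition 1.** *Let $E\in C^2$ satisfy $\mathrm{Hess}\,E\succeq-\lambda g$ with $\lambda>0$. Put $\theta=\eta\lambda$, and suppose $\Delta=E(x)-E(y)\ge0$. Then*
$$H_0(x,y)-\frac{(\theta-1)_+^2}{4\theta}\,\Delta\ \le\ H_\eta(x,y)\ \le\ H_0(x,y).\tag{3}$$

*Proof.* The upper bound is immediate. For the lower bound, take an affordable route and replace each jump $x'\to y'$ by a minimizing geodesic $(x_t)_{t\in[0,1]}$. With $c'=c(x',y')\le\Delta$, semiconvexity gives
$$E(x_t)\le(1-t)E(x')+t\big(E(y')+c'\big)+\big(\theta t(1-t)-t\big)c'.$$
The first two terms add up to at most $E(x)$ plus the height of the route. The last is at most $\Delta(\theta-1)_+^2/4\theta$. ∎

### 1.2. Main Result: The Eyring–Kramers Law of JKO

For $\theta<1$ the exponents are classical, and the bias appears in the prefactor. It is described by a delay equation in one variable.

**Definition 2 (Saddle Profile).** For $\theta\in(0,1)$ and $j>0$, let $u_j:\mathbb R\to(0,1]$ be the solution of
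$$\int_{s-\ell(s)}^s e^{t^2/2}u(t)\,dt=j,\qquad \ell=-\theta\,\frac{u'}{u},\qquad u(-\infty)=1.\tag{4}$$
It exists and is unique by Lemma 5. Set
$$j_*(\theta)=\sup\{j:u_j(+\infty)>0\},\qquad K(\theta)=\frac{\sqrt{2\pi}}{\theta}\,j_*(\theta).$$

**Theorem 2 (Eyring–Kramers Law).** *Fix $\eta>0$ and a level $E_*$. Suppose that:*

- **(A1)** *$E\in C^3(M)$ and $\eta\,\mathrm{Hess}\,E\succ-g$ on $M$.*
- **(A2)** *The critical points at level $E_*$ are nondegenerate saddles $z_1,\dots,z_n$ of index one, with $n\ge1$ and negative eigenvalues $-\lambda_i$. There are distinct components $A,B_1,\dots,B_n$ of $\{E<E_*\}$ with $z_i\in\partial A\cap\partial B_i$.*
- **(A3)** *$E|_A$ has a unique minimizer $a$, which is nondegenerate, and $\min_{B_i}E<E(a)$ for each $i$.*

*Define*
$$r_i=K(\eta\lambda_i)\,\frac{\lambda_i}{2\pi}\sqrt{\frac{\det\mathrm{Hess}\,E(a)}{|\det\mathrm{Hess}\,E(z_i)|}}\;e^{-\beta(E_*-E(a))},\qquad r=\sum_i r_i .$$
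*If $\beta\to\infty$, $\rho_0\to\delta_a$ and $k\eta r\to t\in(0,\infty)$, then*
$$\rho_k(A)\to e^{-t},\qquad \rho_k(B_i)\to\frac{r_i}{r}\,(1-e^{-t}).$$

With $K\equiv1$, these are the classical rates in the time variable $k\eta$. Let $\varphi$ be the standard Gaussian density and $\bar\Phi(s)=\int_s^\infty\varphi$.

**Proposition 2.** *For every $\theta\in(0,1)$,*
$$1<K(\theta)\le\frac{-\log(1-\theta)}{\theta}.$$
*As $\theta\to0$,*
$$K(\theta)=1+\kappa\theta+o(\theta),\qquad \kappa=\frac12\int_{\mathbb R}\frac{s\,\varphi(s)^2}{\bar\Phi(s)}\,ds\approx0.298 .$$

### 1.3. Illustrative Examples

- **Parabolic Barrier.** On a circle with $E''\ge-\lambda$, suppose the lowest path from $a$ to $b$ climbs monotonically to a top and then descends monotonically. Let $\Delta=E(a)-E(b)>0$ and $l=\sqrt{2\eta\Delta}$, and suppose $E=E_*-\lambda x^2/2$ for $|x|\le l$ around the top. If $\theta=\eta\lambda>1$, the jump from $-\frac l2(1-\theta^{-1})$ to $\frac l2(1+\theta^{-1})$ costs $\Delta$ and attains the lower bound in (3). Hence
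$$H_\eta(a,b)=H_0(a,b)-\frac{(\eta\lambda-1)_+^2}{4\eta\lambda}\,\Delta .$$
The barrier depends on the energy of the destination well, which never happens for the diffusion.

- **The Threshold $\eta\lambda=1$.** Assume $E\in C^3$, (A2) and (A3), but let $\theta=\eta\lambda_i>1$. Make the same jump, with $l$ small, along the unstable geodesic through $z_i$. Before and after it, move within the sublevel sets of its endpoints in $A$ and $B_i$, which are connected (§D.1). This route is affordable and has height $E_*-E(a)-\lambda_il^2(1-\theta^{-1})^2/8+o(l^2)$. So $D_\eta(a)<D_0(a)$, and even the exponent in Theorem 2 fails beyond this threshold.

- **Selection of a Different Minimum.** Take three wells $b,a,b'$ on a circle, with $a$ the highest, a very high hill between $b$ and $b'$, $\eta E''\ge-1$, and $H_0(a,b')<H_0(a,b)$. Now put a tall spike of width $\epsilon$ on the top between $a$ and $b'$. Jumping over it costs $\epsilon^2/2\eta$, so for small $\epsilon$,
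$$H_\eta(a,b')<H_\eta(a,b)=H_0(a,b)<H_0(a,b').$$
The diffusion leaves $a$ for $b$. By Theorem 1, with $h$ between the first two numbers, JKO moves all the mass to $b'$.

- **Wells of Equal Energy.** If $E(a)=E(b)$, no jump is affordable, so $H_\eta(a,b)=H_0(a,b)$ for every $\eta$. Large steps speed up descent, but no fixed step size lowers the barrier between two modes of equal energy.

### 1.4. Comparison with Earlier Work

**(Novelty)** We know of no earlier Arrhenius or Eyring–Kramers law for the JKO scheme at a fixed step size.

**(The Bias Depends on Saddles)** In [9] the bias is read as a deceleration, in particular near sharp minima. Theorem 2 shows that the sharpness of a minimum enters its lifetime exactly as for the diffusion. The correction depends only on the unstable curvature of the saddle, and it always speeds up escape.

**(Consistency with the Modified Energy)** This remark is formal and is not used below. With $\varrho=e^{s^2/2}u$, Taylor expansion of (4) gives $j\approx\varrho\ell-\frac12\varrho'\ell^2\approx\varrho\,(\ell+\frac12\ell\ell')$. This is the steady flux for the corrected velocity of [9]. So $\kappa$ is the effect of $J^\eta$ on the rate. By (3), tunnelling is invisible at every order in $\eta$.

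**(Scope)** We count exact steps of (1) and make no claim about the cost of computing one. We do not determine the prefactor in the tunnelling regime. When the set (2) has several points, Theorem 1 does not say how they share the mass.

## 2. Strategy of Proof of Theorems 1 and 2

Two facts take the place of linear theory.

1. *The scheme is explicit backward in time.* If $\rho_{k+1}=e^{\beta(\psi-E)}$, then $\rho_k$ is the image of $\rho_{k+1}$ under $\exp(\eta\nabla\psi)$. We can therefore build exact JKO steps $\bar\mu\mapsto\bar\rho$ by choosing $\psi$.
2. *The scheme contracts in $L^1$.* By the principle of Jacobs, Kim and Tong [12], $\|\rho_{k+1}-\bar\rho\|_+\le\|\rho_k-\bar\mu\|_+$. Errors therefore accumulate only linearly, even over exponentially many steps.

Theorem 1 rests on the condition
$$\psi(y)\ge\psi(x)-c(x,y)\quad\text{for all }y\text{ and all }x\text{ with }E(x)-\psi(x)<h.\tag{5}$$
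It resembles the stability condition for visco-energetic solutions [16]. The jumps it permits are familiar from minimizing movements at zero temperature [5].

A state satisfying (5) moves a mass of order at most $e^{-\beta h}$ per step, so by contraction it confines the iterates for about $e^{\beta h}$ steps. Conversely, dissipation forces (5) to hold asymptotically at some time among any $e^{\beta h}$ steps. Iterating (5) along a chain of points produces the tolls of Definition 1.

For Theorem 2 we place the profile (4), which carries a constant flux $j$, across each saddle. This gives a state that is stationary up to a source in $A$ and sinks beyond the saddles. Contraction against it bounds the true flux from above when $j>j_*$, and from below when $j<j_*$. The idea of testing an $L^1$ contraction against stationary states at an interface comes from conservation laws with discontinuous flux [2].

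**Outline of the Rest of the Paper.** Appendix A collects properties of a single step. Appendix B proves Theorem 1 and Corollary 1. Appendix C studies (4) and proves Proposition 2. Appendix D proves Theorem 2.

## Appendix A. Background on the JKO Step

For $\psi\in C(M)$ let
$$\psi^c(x)=\min_y\{\psi(y)+c(x,y)\},\qquad \Gamma_\psi=\{(x,y):\psi(y)+c(x,y)=\psi^c(x)\}.$$
A *step* is a pair $(\mu,\rho)$ of finite positive measures such that $\rho=e^{\beta(\psi-E)}$ for some $\psi\in C(M)$, and some coupling $\Pi$ of $\mu$ and $\rho$ is supported in $\Gamma_\psi$. Its *cost* is $\int c\,d\Pi$. Positive multiples of steps are steps, and $(\pi_\beta,\pi_\beta)$ is a step.

Parts (a)–(c) of the next lemma are essentially known, and (c) is the contraction principle of [12]. We give proofs because we need manifolds and singular $\mu$.

**Lemma 1.**

*(a) In any step, $\psi$ is Lipschitz with a constant depending only on $M$ and $\eta$, and the cost equals $\frac\eta2\int|\nabla\psi|^2\rho$. There is $\epsilon_\beta\to0$ such that all steps of mass at most one satisfy*
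$$\psi\le E+\epsilon_\beta,\qquad \psi(y)\le\max_{x\in\operatorname{supp}\mu}\{E(x)-c(x,y)\}+\epsilon_\beta .$$

*(b) Every probability measure $\mu$ belongs to a step $(\mu,\rho)$. The measure $\rho$ is the unique minimizer in (1) for $\rho_k=\mu$, and the cost is $W_2^2(\mu,\rho)/2\eta$.*

*(c) Any two steps at the same $\beta$ satisfy $\|\rho-\rho'\|_+\le\|\mu-\mu'\|_+$.*

*(d) Let $\psi=\sup_{(x,p)\in\mathcal K}\{p-c(x,\cdot)\}$ with $\mathcal K\subset M\times\mathbb R$ bounded and nonempty, and let $\rho=e^{\beta(\psi-E)}$. There is a Borel map $T$ with $(Ty,y)\in\Gamma_\psi$ for all $y$. For any such map, $(T_\#\rho,\rho)$ is a step and $\|\rho-T_\#\rho\|_+\le\rho(\{Ty\neq y\})$.*

*Proof.* (a) Since $\rho$ has full support, each $y$ is paired in $\Gamma_\psi$ with some $x\in\operatorname{supp}\mu$. Thus
$$\psi(y)=\max_{x\in\operatorname{supp}\mu}\{\psi^c(x)-c(x,y)\},$$
which gives the Lipschitz bound. If $(x,y)\in\Gamma_\psi$ and $\psi$ is differentiable at $y$, minimality gives $\eta|\nabla\psi(y)|=d_g(x,y)$. This yields the cost formula.

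The modulus of continuity of $\psi-E$ is independent of $\beta$, so the mass bound forces $\psi\le E+\epsilon_\beta$. The last inequality follows from the display and $\psi^c\le\psi$.

(b) First let $\mu=\sum m_i\delta_{x_i}$ with $m_i>0$, and put $\psi_p=\max_i\{p_i-c(x_i,\cdot)\}$. Ties in this maximum form a null set, since the gradient of $c(x_i,\cdot)$ at a point of differentiability determines $x_i$. The function
$$p\mapsto\sum_i m_ip_i-\beta^{-1}\int e^{\beta(\psi_p-E)}$$
is therefore differentiable, and it tends to $-\infty$ as $|p|\to\infty$. At a maximizer, the cell where $i$ attains the maximum has mass $m_i$. This gives a step.

For general $\mu$, approximate by finitely supported measures. By (a), along a subsequence the potentials converge uniformly and the couplings weakly. The limit is a step.

Now let $\Pi'$ couple $\mu$ with a probability density $\rho'$. Then $\int c\,d\Pi'\ge\int\psi^c\,d\mu-\int\psi\rho'$, with equality for $\Pi$. Hence
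$$J_\beta(\rho')+\int c\,d\Pi'\ \ge\ \int\psi^c\,d\mu+\beta^{-1}\mathrm{KL}(\rho'\|\rho),$$
with equality for $(\rho,\Pi)$. This proves the claim.

(c) Let $U=\{\psi>\psi'\}=\{\rho>\rho'\}$ and $V=\{\psi^c>\psi'^c\}$. If $(x,y)\in\Gamma_\psi$ and $y\in U$, then $\psi^c(x)>\psi'(y)+c(x,y)\ge\psi'^c(x)$. So $\rho(U)\le\mu(V)$.

If $(x,y)\in\Gamma_{\psi'}$ and $x\in V$, then $\psi(y)+c(x,y)\ge\psi^c(x)>\psi'(y)+c(x,y)$. So $\mu'(V)\le\rho'(U)$. Together these give $(\rho-\rho')(U)\le(\mu-\mu')(V)$.

(d) The supremum defining $\psi(y)$ is attained at some $(x,p)\in\overline{\mathcal K}$, and then $(x,y)\in\Gamma_\psi$. Since $\Gamma_\psi$ is compact, it has a Borel selection. The remaining claims follow from the definitions. ∎

Write $\mathrm{cost}_k$ for the cost of the step $(\rho_{k-1},\rho_k)$. By minimality, $\mathrm{cost}_{k+1}\le J_\beta(\rho_k)-J_\beta(\rho_{k+1})$. Comparison with the uniform measure bounds $J_\beta(\rho_1)$ from above, and Jensen's inequality bounds $J_\beta$ from below. Therefore
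$$\sum_{k\ge1}\mathrm{cost}_k\le C\qquad\text{uniformly in }\rho_0\text{ and }\beta\ge1.\tag{A.1}$$

We write $O(\beta^{-\infty})$ for a quantity that decays faster than every power of $\beta$.

**Lemma 2 (Local Equilibrium).**

*(a) Let $F$ be $C\beta$-Lipschitz and let $\Omega\subset M$ be connected. If the integral of $|\nabla F|^2$ over the $\beta^{-1}$-neighborhood of $\Omega$ is $O(\beta^{-\infty})$, then $\operatorname{osc}_\Omega F=O(\beta^{-\infty})$.*

*(b) Suppose steps $(\mu,\rho)$ of unit mass have cost at most $Ce^{-\beta h}$ with $h>0$, and that $\rho\to\delta_a$. Then $\|\rho-\pi_\beta(\cdot\,|\,O)\|\to0$ for every sufficiently small ball $O$ centered at $a$.*

*Proof.* (a) Cover $\Omega$ by $O(\beta^d)$ open balls of radius $\beta^{-1}$ centered in $\Omega$. Their intersection graph is connected. On each ball $\int|\nabla F|^{2d}\le(C\beta)^{2d-2}\int|\nabla F|^2$, so Morrey's inequality bounds the oscillation by $O(\beta^{-\infty})$. Sum over the balls.

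(b) The density $\rho$ exceeds $1$ at points tending to $a$. By equicontinuity of $\psi-E$, we have $\rho\ge e^{-\beta h/2}$ near $\overline O$ when $O$ is small. Lemma 1(a) then shows that $\int|\nabla\psi|^2$ over this region is exponentially small. By part (a), $\operatorname{osc}_O\beta\psi\to0$. Since $\rho(O)\to1$, the claim follows. ∎

## Appendix B. The Arrhenius Law

Let $\omega$ be the modulus of continuity of $E$.

**Lemma 3 (Shortening Jumps).** *Given a route with total toll $C_n$ and any $\tau>0$, there is a route with the same endpoints, total toll at most $(C_n-\tau^2/2\eta)_+$, and height larger by at most $\omega(\tau)$.*

*Proof.* Before each jump of length $l$, walk a distance $\min(l,\tau)$ along a minimizing geodesic toward its target. If every $l\le\tau$, the toll becomes zero. Otherwise use $(l-\tau)^2\le l^2-\tau^2$ for a jump with $l>\tau$. ∎

For compact $X\subset M$ and $h>0$, put
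$$\mathcal R_h(X)=\{y:H_\eta(x,y)\le h\text{ for some }x\in X\}.$$

**Lemma 4 (Almost Stationary States).** *For each $\delta>0$ there is a continuous function $\bar\psi_\delta$, independent of $\beta$, with the following properties.*

*(a) $\bar\psi_\delta\ge E(x)-c(x,\cdot)$ whenever $d_g(x,X)\le\delta$.*

*(b) For every $\beta$, the density $\bar\rho=e^{\beta(\bar\psi_\delta+\delta-E)}$ belongs to a step $(\bar\mu,\bar\rho)$ with $\|\bar\rho-\bar\mu\|_+\le\mathrm{vol}(M)\,e^{-\beta(h+\delta)}$.*

*(c) As $\delta\downarrow0$, the compact sets $W_\delta=\{E\le\bar\psi_\delta+\delta\}$ decrease to a subset of $\mathcal R_h(X)$.*

*Proof.* For a finite sequence $x_0,\dots,x_n$ put $p_i=E(x_0)-\sum_{l=1}^ic(x_{l-1},x_l)$. Let $\mathcal K_\delta$ be the set of final pairs $(x_n,p_n)$ of sequences satisfying
$$d_g(x_0,X)\le\delta,\qquad E(x_i)-p_i<h+2\delta\quad\text{for all }i.$$
This set is bounded. Define $\bar\psi_\delta=\sup_{(x,p)\in\mathcal K_\delta}\{p-c(x,\cdot)\}$. Taking $n=0$ gives (a).

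(b) Suppose $E(y)-\bar\psi_\delta(y)<h+2\delta$. Then $y$ can be appended to any sequence that nearly attains $\bar\psi_\delta(y)$. Hence $\bar\psi_\delta\ge\bar\psi_\delta(y)-c(y,\cdot)$, that is, $(y,y)\in\Gamma_{\bar\psi_\delta}$. Apply Lemma 1(d) with $Ty=y$ at all such points. At the other points $\bar\rho\le e^{-\beta(h+\delta)}$.

(c) The sets $\mathcal K_\delta$, and hence the sets $W_\delta$, decrease as $\delta\downarrow0$. Let $y$ lie in every $W_\delta$. Appending $y$ to a nearly optimal sequence gives a route, made of constant paths, from some $x_0$ to $y$. Its height is below $h+2\delta$ and its total toll is below $E(x_0)-E(y)+2\delta$.

Along a sequence $\delta\to0$ we have $x_0\to x\in X$, and so $E(y)\le E(x)$. Prepend a minimizing geodesic from $x$ to $x_0$, and apply Lemma 3 with $\tau$ fixed. For small $\delta$ the result is affordable and has height at most $h+\omega(\tau)+o(1)$. Letting $\tau\to0$ gives $H_\eta(x,y)\le h$. ∎

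**Proposition 3 (Confinement).** *If $\rho_0\to\mu$ and $k\le e^{\beta(h+o(1))}$, then every limit point of $\rho_k$ is supported in $\mathcal R_h(\operatorname{supp}\mu)$.*

*Proof.* We may assume $k\ge1$. Take $X=\operatorname{supp}\mu$ and $\bar\rho$ from Lemma 4. Let $\rho_0'$ be the restriction of $\rho_0$ to the closed $\delta$-neighborhood of $X$, and let $(\rho'_0,\rho'_1)$ be a step.

Lemmas 1(a) and 4(a) give $\rho_1'\le\bar\rho$ for large $\beta$. By contraction, $\|\rho_1-\bar\rho\|_+\le\|\rho_0-\rho_0'\|\to0$. Contraction also gives, for each $l\ge1$,
$$\|\rho_{l+1}-\bar\rho\|_+\le\|\rho_l-\bar\mu\|_+\le\|\rho_l-\bar\rho\|_++\mathrm{vol}(M)\,e^{-\beta(h+\delta)}.\tag{B.1}$$
Thus $\|\rho_k-\bar\rho\|_+\to0$. Since $\bar\rho(W_\delta^c)\to0$, limit points are supported in $W_\delta$. Now use Lemma 4(c). ∎

**Proposition 4 (Relaxation).** *Suppose that, along a sequence $\beta\to\infty$, steps $(\mu_\beta,\rho_\beta)$ of unit mass have cost at most $Ce^{-\beta h}$ and $\rho_\beta\to\nu$. Then $D_\eta\ge h$ on $\operatorname{supp}\nu$.*

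*Proof.* By Lemma 1(a), we may assume that $\psi_\beta\to\psi$ uniformly. The function $I=E-\psi$ is nonnegative and vanishes on $\operatorname{supp}\nu$.

We first prove (5). If $I(x)<h$, there is $\epsilon>0$ such that each small ball $O$ about $x$ has $\rho_\beta(O)\ge e^{-\beta(h-\epsilon)}$ for large $\beta$. The cost bound then yields $(x_\beta,y_\beta)\in\Gamma_{\psi_\beta}$ with $y_\beta\in O$ and $c(x_\beta,y_\beta)\to0$. Letting $\beta\to\infty$ and then shrinking $O$ gives $(x,x)\in\Gamma_\psi$, which is (5).

Now suppose $x_0\in\operatorname{supp}\nu$ has $D_\eta(x_0)<h$. By Lemma 3, there is a route of height less than $h$ from $x_0$ to some $y$, with total toll strictly less than $E(x_0)-E(y)$.

Approximate its paths by broken geodesics and replace these by many short jumps. This changes the height and the toll arbitrarily little. We obtain points $x_0,\dots,x_n$ such that
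$$e_i:=E(x_i)-E(x_0)+\sum_{l=1}^ic(x_{l-1},x_l)$$
satisfies $e_i<h$ for all $i$, and $e_n<0$.

We have $I(x_0)=e_0=0$. If $I(x_i)\le e_i$, then (5) applies at $x_i$ and gives $I(x_{i+1})\le e_{i+1}$. Hence $I(x_n)<0$, a contradiction. ∎

**Proof of Theorem 1.** Proposition 3 gives the first inequality in (2). For the second, we need two facts about depths.

First, if $H_\eta(x,y)<D_\eta(x)$, then $D_\eta(y)=D_\eta(x)$. Indeed, the hypothesis forces $E(y)=E(x)$, so affordable routes between $x$ and $y$ are continuous paths and can be reversed. Concatenation gives $D_\eta(x)\le\max\{H_\eta(x,y),D_\eta(y)\}$, and the same with $x$ and $y$ exchanged.

Second, $D_\eta$ takes finitely many values in $[h/2,\infty]$. By the first fact, two points of depth at least $h/2$ have equal depth whenever $\omega(d_g(x,y))<h/2$, and $M$ is compact.

Choose $h'\in[h/2,h)$ such that $D_\eta$ takes no value in $[h',h)$. By (A.1), there is $k'\in[k-e^{\beta h'},k]$ with $\mathrm{cost}_{k'}\le Ce^{-\beta h'}$. Pass to a subsequence along which $\rho_{k'}\to\nu'$. Proposition 4 shows that $D_\eta\ge h'$, and hence $D_\eta\ge h$, on $\operatorname{supp}\nu'$.

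Finally, apply Proposition 3 from time $k'$. Each $y$ in the support of a limit of $\rho_k$ has $H_\eta(x,y)\le h'<D_\eta(x)$ for some $x\in\operatorname{supp}\nu'$. By the first fact, $D_\eta(y)=D_\eta(x)\ge h$. ∎

**Proof of Corollary 1.** Every point of positive depth is a local minimizer. By the first fact above, $\mathcal R_h(\{a\})=\{a\}$ whenever $h<D_\eta(a)$. Part (a) now follows from Theorem 1.

(b) The distance $\|\rho_k-\pi_\beta\|$ is nonincreasing by contraction, so (a) gives the lower bound. For the upper bound, let $h>D_\eta^*$ and take arbitrary initial measures depending on $\beta$. By (A.1), some $k\in[e^{\beta h},2e^{\beta h}]$ has $\mathrm{cost}_k\le Ce^{-\beta h}$. Theorem 1 gives $\rho_k\to\delta_{a_*}$, and Lemma 2(b) gives $\|\rho_k-\pi_\beta\|\to0$.

(c) The functional $\tilde J_\beta=J_\beta+\beta^{-1}\log\mathrm{vol}(M)$ is nonincreasing in $\beta$ and is at least $\int E\rho$. So $\tilde J_{\beta_k}(\rho_k)$ is nonincreasing and $\sum_k\mathrm{cost}_k<\infty$. In particular, $\mathrm{cost}_k\le(k+k_0)^{-1}=e^{-\beta_kh}$ along a subsequence.

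If $h>D^*_\eta$, Proposition 4 gives $\rho_k\to\delta_{a_*}$ along this subsequence. There, by Lemma 1(a),
$$J_{\beta_k}(\rho_k)=\int\psi_k\rho_k\le\int E\rho_k+o(1)\to\min E.$$
By monotonicity, $\int E\rho_k\to\min E$ along the full sequence. Hence $\rho_k\to\delta_{a_*}$.

If $h<D_\eta(a)$, use Lemma 4 with $X=\{a\}$ and $\delta$ so small that $W_\delta\subset O$. Let $\bar\rho_k$ be the state $\bar\rho$ at $\beta_k$. It increases with $k$ on $W_\delta$ and decreases on $W_\delta^c$. For large $k_0$ we have $\rho_1\le\bar\rho_1$. As in (B.1),
$$\|\rho_{k+1}-\bar\rho_{k+1}\|_+\le\|\rho_k-\bar\rho_k\|_++(\bar\rho_k-\bar\rho_{k+1})(W_\delta^c)+Ce^{-\beta_{k+1}(h+\delta)}.$$
Summing gives
$$\rho_k(W_\delta^c)\le\bar\rho_1(W_\delta^c)+C\sum_{l>k_0}l^{-1-\delta/h}.$$
The right side tends to zero as $k_0\to\infty$. ∎

## Appendix C. The Saddle Profile

Fix $\theta\in(0,1)$. Call $u\in C^1(\mathbb R)$ a *profile* if $u>0$, $u'<0$ and $u(-\infty)=1$. To a profile we associate
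$$\varrho=e^{s^2/2}u,\qquad \ell=-\theta u'/u,\qquad \tau(s)=s-\ell(s),\qquad \mathcal F_u(s)=\int_{\tau(s)}^s\varrho .$$
Equation (4) says that the flux $\mathcal F_u$ is the constant $j$. Note that $(\log\varrho)'=s-\ell/\theta$.

**Lemma 5.**

*(a) For each $j>0$, equation (4) has a unique solution $u_j$, and $u_j(s)$ is continuous in $j$. The solution satisfies $\varrho(\tau)\tau'=\varrho$.*

*(b) If a profile $\tilde u$ has $\mathcal F_{\tilde u}\ge j$ everywhere, then $u_j\ge\tilde u$. If $\mathcal F_{\tilde u}\le j$ everywhere, then $u_j\le\tilde u$. In particular, $u_j$ is nonincreasing in $j$, and $u_j(\infty)>0$ for $j<j_*$.*

*(c) The solution satisfies $\ell\le Ce^{-s^2/2}$ and $|\ell'|\le C(1+|s|)e^{-s^2/2}$ on each half-line $(-\infty,s_1]$, and $\varrho\ell\to j$ at $-\infty$. If $u_j(\infty)>0$, these bounds hold on $\mathbb R$, and $\varrho\ell\to j$ at $+\infty$.*

*(d) $u_j(\infty)>0$ if and only if $\inf\varrho>0$. The set of such $j$ is open.*

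*Proof.* For a continuous function $u\ge\epsilon>0$ on $(-\infty,s]$, define $\ell[u](s)$ by $\int_{s-\ell[u](s)}^se^{t^2/2}u\,dt=j$. With $s_-=\min(s,0)$, two such functions satisfy
$$\ell[u](s)\le\frac j\epsilon\, e^{-s_-^2/2},\qquad \ell[u](s)-\ell[\tilde u](s)\le\frac j{\epsilon^2}\,e^{-s_-^2/2}\sup_{(-\infty,s]}(\tilde u-u)_+.\tag{C.1}$$
The second bound follows from the identity
$$\int_{s-\ell[u]}^{s-\ell[\tilde u]}e^{t^2/2}u\,dt=\int_{s-\ell[\tilde u]}^se^{t^2/2}(\tilde u-u)\,dt .$$

(a) Equation (4) is equivalent to $u(s)=\exp\big(-\theta^{-1}\int_{-\infty}^s\ell[u]\big)$. The weight in (C.1) is integrable at $-\infty$. Picard iteration therefore gives a unique solution near $-\infty$. It continues uniquely, and continuously in $j$, for as long as it stays positive.

Differentiating (4) gives $\varrho(\tau)\tau'=\varrho$. So $\tau$ increases, $\ell$ grows at most linearly, and $u$ cannot reach zero at a finite $s$.

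(b) If $\mathcal F_{\tilde u}\ge j$, then $\tilde\ell\ge\ell[\tilde u]$, so $\theta\big(\log(\tilde u/u_j)\big)'\le\ell[u_j]-\ell[\tilde u]$. Now (C.1) and Grönwall's inequality give $\tilde u\le u_j$. The other case is symmetric.

(c) On the range in question, $u\ge\epsilon$ for some $\epsilon>0$. Hence $\ell\le j/\epsilon$, and inserting this in (4) gives $\ell\le Ce^{-(|s|-C)^2/2}$. The oscillation of $\log\varrho$ on $[\tau(s),s]$ is then $O((1+|s|)\ell)$, which tends to zero as $|s|\to\infty$. The claims follow from (4) and $\ell'=1-\varrho(s)/\varrho(\tau(s))$.

(d) If $\inf\varrho>0$, then $\ell$ is bounded, so $(\log\varrho)'\ge s-C$. By (4), $\ell$ is then integrable, and $u(\infty)>0$. The converse holds because $\varrho\ge u$.

For openness, let $u_{j_0}(\infty)=4\epsilon>0$. For $j$ near $j_0$, the bound $\ell\le Ce^{-(|s|-C)^2/2}$ holds with a uniform $C$ for as long as $u_j\ge\epsilon$. Choose $s_0$ so that the integral of this bound over $[s_0,\infty)$ is below $\theta\log2$. If $j$ is close enough to $j_0$, then $u_j(s_0)\ge2\epsilon$, and so $u_j$ never falls to $\epsilon$. ∎

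**Proof of Proposition 2.** Let $R=\varphi/\bar\Phi$. We use the classical facts that $0<R'<1$ [17], that $R'(-\infty)=0$ and $R'(+\infty)=1$, and that $R(s)\sim s$ as $s\to+\infty$.

*A criterion.* Let $\tilde u$ be a profile with $C^{-1}\bar\Phi\le\tilde u\le C\bar\Phi$ and $\tilde\ell\le\theta'R$ for some $\theta'<1$. We claim that
$$\mathcal F_{\tilde u}\ge j\quad\text{and}\quad\liminf_{s\to+\infty}\mathcal F_{\tilde u}>j\qquad\Longrightarrow\qquad u_j(\infty)>0.\tag{C.2}$$
Indeed, $u_j\ge\tilde u$ by Lemma 5(b), so $\int_{s-\ell}^s\tilde\varrho\le j$. For large $s$, the integral of $\tilde\varrho$ over $[s-\tilde\ell,s-\ell]$ is thus bounded below by a positive constant, while $\tilde\varrho\le C/s$ on that interval. Hence $\tilde\ell-\ell\ge\epsilon s$ for some $\epsilon>0$. It follows that $\log(u_j/\tilde u)$ grows quadratically. So $\varrho\to\infty$, and Lemma 5(d) applies.

*The bounds.* For $\tilde u=\bar\Phi$ we have $\tilde\ell=\theta R$ and
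$$\sqrt{2\pi}\,\mathcal F_{\tilde u}(s)=\int_{s-\theta R(s)}^s\frac{dt}{R(t)}.$$
Since $R(s)-(s-t)\le R(t)\le R(s)$, this quantity lies in $[\theta,-\log(1-\theta)]$. It tends to $-\log(1-\theta)>\theta$ as $s\to+\infty$. Lemma 5(b) gives the upper bound on $K$. Criterion (C.2) at $j=\theta/\sqrt{2\pi}$, together with the openness in Lemma 5(d), gives $K>1$.

*The expansion.* Integration by parts gives $\kappa=\frac12\int\varphi R'$. Define
$$q(s)=\frac1{\bar\Phi(s)}\int_s^\infty\varphi\,\Big(\kappa-\frac{R'}2\Big),\qquad\text{so that}\qquad q-\frac{q'}R+\frac{R'}2=\kappa .$$
The function $q$ vanishes at $-\infty$ and has a finite limit at $+\infty$, and $q'/R$ is bounded. For small $\theta$, the function $\tilde u=\bar\Phi e^{\theta q}$ is a profile with $\tilde\ell=\theta R\,(1-\theta q'/R)$. Writing $t=s-v\tilde\ell(s)$, we get
$$\sqrt{2\pi}\,\mathcal F_{\tilde u}(s)=\theta\Big(1-\theta\frac{q'(s)}{R(s)}\Big)\int_0^1e^{\theta q(t)}\frac{R(s)}{R(t)}\,dv .$$
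Here $0\le s-t\le C\theta(1+\max(s,0))$, and $q$ and $R'$ are continuous with limits at $\pm\infty$. So, uniformly in $s$ and $v$,
$$q(t)=q(s)+o(1),\qquad R(s)/R(t)=1+v\theta R'(s)+o(\theta).$$
Therefore $\sqrt{2\pi}\,\mathcal F_{\tilde u}=\theta\,(1+\kappa\theta+o(\theta))$ uniformly on $\mathbb R$. By (C.2) and Lemma 5(b), $\inf\mathcal F_{\tilde u}\le j_*\le\sup\mathcal F_{\tilde u}$. This proves the expansion. ∎

## Appendix D. The Eyring–Kramers Law

### D.1. Geometry Near the Critical Level

Subtract a constant from $E$ so that $E_*=0$. Put
$$D=-E(a),\qquad L=\log\beta,\qquad \varpi=e^{-\beta E},\qquad Z=\int_A\varpi,\qquad N=\beta^{d/2}Z,$$
$$\theta_i=\eta\lambda_i\in(0,1),\qquad b_i=(2\pi)^{(d-1)/2}|\det\mathrm{Hess}\,E(z_i)|^{-1/2},\qquad v_i=b_i\,j_*(\theta_i).$$
Laplace's method for $Z$ gives
$$\eta r_i=(1+o(1))\,v_i/N.\tag{D.1}$$

The critical points at level $0$ are isolated, so no other critical value lies near $0$. For small $\epsilon$, the gradient flow therefore retracts $A$ onto $A\cap\{E\le-\epsilon\}$, and likewise for $B_i$. In particular, for large $\beta$ the sets
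$$A'=A\cap\{\beta E\le-L^2/4\},\qquad B_i'=B_i\cap\{\beta E\le-L^2/4\}$$
are connected.

Let $\Sigma_i$ be the image under $\exp_{z_i}$ of a small disc in the positive eigenspace of $\mathrm{Hess}\,E(z_i)$. (For $d=1$ it is a point.) We use Fermi coordinates near $z_i$. The coordinate $x_1$ is the signed distance to $\Sigma_i$, negative on the side of $A$. The coordinates $x_2,\dots,x_d$ locate the foot point along the eigenvectors.

Multiply each coordinate by the square root of $\beta$ times the absolute value of its eigenvalue, and call the result $(s,w)\in\mathbb R\times\mathbb R^{d-1}$. On the box $\mathcal N_i=\{|s|\le2L,\ |w|\le3L\}$, Taylor's formula gives $\beta E=(|w|^2-s^2)/2+o(1)$ and
$$\varpi\,dx=\beta^{-d/2}b_i\,e^{s^2/2}\varphi_{d-1}(w)\,\zeta(s,w)\,ds\,dw,\qquad|\zeta-1|+|\partial_s\zeta|\le C\beta^{-1/2}L^3.\tag{D.2}$$
Here $\varphi_{d-1}$ is the standard Gaussian density on $\mathbb R^{d-1}$.

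The closures of the components of $\{E<0\}$ touch only at the saddles, where the $\Sigma_i$ separate them. So $\{E\le0\}$ has a fixed open neighborhood $\Omega$ such that $\Omega\setminus\bigcup_i\Sigma_i$ is a disjoint union of open sets $\Omega_A\supset A$, $\Omega_i\supset B_i$, and one more set containing the remaining components. Near $z_i$, we have $\Omega_A=\{x_1<0\}$ and $\Omega_i=\{x_1>0\}$.

For large $\beta$, the set $G=\{\varpi>\beta^{-d}/2\}$ lies in $\Omega$. It meets $\Sigma_i$ only inside $\mathcal N_i$, and it meets $\partial\mathcal N_i$ only in the faces $s=\pm2L$.

### D.2. Steps with Prescribed Flux

**Lemma 6.** *For large $\beta$ there are steps $(\bar\mu,\bar\rho)$ of the two kinds below. In both, $\bar\rho\le\max(\varpi,\beta^{-d})$ on $M$, $\bar\rho=\varpi$ on $A\cap\{E\le-D/2\}$, and $\bar\rho\le\beta^{-d}$ on the components of $\{E<0\}$ other than $A,B_1,\dots,B_n$.*

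*(I) Let $0\le j_i<j_*(\theta_i)$ for every $i$. Then $\bar\rho\ge c_0\varpi$ on every $B_i$, with $c_0>0$ independent of $\beta$, and*
$$\|\bar\mu-\bar\rho-\nu^++\nu^-\|=o(\beta^{-d/2}).$$
*Here $0\le\nu^\pm\le C$ are densities supported in $A'$ and $\bigcup_iB_i'$ respectively, each of mass $(1+o(1))\beta^{-d/2}\sum_ib_ij_i$.*

*(II) Fix $i$ and $j>j_*(\theta_i)$. Then $\bar\rho=\varpi$ on $B_l$ for $l\ne i$, $\bar\rho\le\beta^{-d}$ on $B_i\cap\{E\le-D/2\}$, and*
$$\|\bar\rho-\bar\mu\|_+\le\beta^{-d/2}b_i\,j .$$

*Proof.* **Step 1: Truncated profiles.** In case (II), choose $j_i\in(j_*(\theta_i),j)$ and put $j_l=0$ for $l\ne i$. At each saddle $z_l$, take the solution of (4) with parameters $\theta_l$ and $j_l$, where flux zero means $u\equiv1$. We drop the index when we work at a single saddle.

Let $\chi(s)=\chi_0(|s|-L)$, where $\chi_0$ is smooth and nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$. At a saddle with flux below $j_*$, put $\hat\ell=\chi\ell$ and $s_1=\infty$.

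At the saddle with flux above $j_*$, fix a small $\delta>0$. By Lemma 5(d), there is a first point $s_1$ with $\varrho(s_1)=\delta$, and there $\varrho'(s_1)\le0$. Put
$$\hat\ell=\chi\ell\quad\text{for }s\le s_1,\qquad\hat\ell=\ell(s_1)+\tfrac{1+\theta}2(s-s_1)\quad\text{for }s>s_1 .$$

In all cases define
$$\hat u(s)=\exp\Big(-\theta^{-1}\int_{-\infty}^s\hat\ell\Big),\qquad\hat\varrho=e^{s^2/2}\hat u,\qquad\hat\tau(s)=s-\hat\ell(s).$$
By Lemma 5(a) and (c), $\hat\tau'$ is bounded below by a positive constant independent of $\beta$. The ratio $\hat u/u$ tends to $1$ uniformly on $s\le s_1$, and it is constant on $[-L,\min(L,s_1)]$. For $s>s_1$ we have $(\log\hat\varrho)''=-(1-\theta)/2\theta$, so
$$\hat\varrho(s)\le2\delta\,e^{-(1-\theta)(s-s_1)^2/4\theta}.\tag{D.3}$$

**Step 2: A global potential.** Define $\bar f\le1$ to be $\hat u_i(s)$ on $G\cap\mathcal N_i$, to be $1$ on the rest of $G\cap\Omega_A$, to be $\hat u_i(\infty)$ on the rest of $G\cap\Omega_i$, and to be $0$ elsewhere. Set
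$$\tilde\psi=\max\{\beta^{-1}\log\bar f,\ E-dL/\beta\},\qquad\text{so that}\qquad e^{\beta(\tilde\psi-E)}=\max\{\bar f\varpi,\beta^{-d}\}.$$
The function $\bar f$ can be discontinuous only on $\partial G$ and, in case (II), on the face $s=2L$ of $\mathcal N_i$. Near those points $\bar f\varpi<\beta^{-d}$, by the definition of $G$ and by (D.3). So $\tilde\psi=E-dL/\beta$ there.

In a box, $\beta^{-1}\log\hat u$ is a $C^{1,1}$ function $F(x_1)$ with
$$\eta F'=-\hat\ell/\sqrt{\beta\lambda}=o(1),\qquad \eta F''=\hat\tau'-1.$$
Maxima preserve semiconvexity. With (A1), we therefore find $\theta_0<1$, independent of $\beta$, such that $\tilde\psi(\gamma(t))+\theta_0t^2/2\eta$ is convex along every unit speed geodesic $\gamma$.

On the open set $P=\{\bar f\varpi>\beta^{-d}\}$, define $Ty=\exp_y(\eta\nabla\tilde\psi(y))$. The $x_1$-lines are geodesics, so $T(s,w)=(\hat\tau(s),w)$ in the boxes. Elsewhere in $P$, the map $T$ is the identity.

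We claim that $(x,y)\in\Gamma_{\tilde\psi}$ for $y\in P$ and $x=Ty$. Choose $r_0$ so that balls of radius $r_0$ are convex and $\eta\,\mathrm{Hess}\,c(x,\cdot)\succeq\theta_0g$ on $B(x,r_0)$ for all $x$. On this ball, $\tilde\psi+c(x,\cdot)$ is convex with a critical point at $y$, so it is minimal at $y$. For $y'$ outside the ball, semiconvexity and $\nabla\tilde\psi(y)=o(1)$ give
$$\tilde\psi(y')+c(x,y')\ge\tilde\psi(y)+(1-\theta_0)\,c(x,y')-o(1)>\tilde\psi(y)+c(x,y).$$
This proves the claim.

Now let
$$\bar\psi=\sup_{y\in P}\{\tilde\psi(y)+c(Ty,y)-c(Ty,\cdot)\}.$$
By the claim, $\bar\psi\le\tilde\psi$ with equality on $P$, and $(Ty,y)\in\Gamma_{\bar\psi}$ for $y\in P$. Extend $T$ to $M$ by Lemma 1(d). Then $\bar\rho=e^{\beta(\bar\psi-E)}$ and $\bar\mu=T_\#\bar\rho$ form a step. We have $\bar\rho=\bar f\varpi$ on $P$ and $\bar\rho\le\beta^{-d}$ off $P$, which gives all the pointwise statements.

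**Step 3: The defect.** Off $P$, all densities involved are at most $\beta^{-d}$. So, up to $O(\beta^{-d})$ in norm, $\bar\mu-\bar\rho$ is the sum over the boxes of the change in $\hat u\varpi$ under $(s,w)\mapsto(\hat\tau(s),w)$. By (D.2), it is enough to fix $w$ and compute the change in $\hat\varrho\zeta\,ds$ on $[-2L,2L]$. Put
$$\xi=\hat\varrho\zeta-\hat\tau'\,(\hat\varrho\zeta)\circ\hat\tau,\qquad\xi_0=\hat\varrho-\hat\tau'\,\hat\varrho\circ\hat\tau .$$
When $s_1=\infty$, the change is exactly $\hat\tau_\#(\xi\,ds)$. When $s_1<\infty$, it is bounded above by
$$\hat\tau_\#(\xi1_{s\le s_1}\,ds)+\hat\tau_\#(\hat\varrho\zeta1_{s>s_1}\,ds).\tag{D.4}$$

We claim that, at the saddle $z_l$ and uniformly in $w$,
$$\xi=j_l\chi'+o(1)\quad\text{in }L^1\big([-2L,\min(2L,s_1)]\big).\tag{D.5}$$
Since $\hat\varrho\hat\ell$ is bounded on this interval, (D.2) gives $\xi=\xi_0\,\zeta\circ\hat\tau+O(\beta^{-1/2}L^3)$. The function $\xi_0$ vanishes for $|s|\ge L+1$. By Lemma 5(a), it also vanishes for $|s|\le L-1$. For $L-1\le|s|\le L+1$, Lemma 5(c) and Taylor's formula give
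$$\xi_0=\hat\varrho\,(\hat\ell'+s\hat\ell)+o(1),\qquad 0=\varrho\,(\ell'+s\ell)+o(1).$$
The second relation is the same computation for the untruncated profile. Since $\hat\ell'+s\hat\ell=\chi(\ell'+s\ell)+\chi'\ell$ and $\hat\varrho\ell\to j_l$ there, we obtain (D.5).

In case (I), $\hat\tau-\mathrm{id}\to0$ in $C^1$ near the support of $\chi'$, so $\hat\tau_\#(\chi'ds)=\chi'ds+o(1)$ in norm. We may therefore take
$$\nu^\pm=\beta^{-d/2}\sum_ib_ij_i\,|\chi'(s)|\,\varphi_{d-1}(w)\,1_{\{\mp s>0,\ |w|\le L/2\}}\,ds\,dw,$$
with the $i$th term placed in $\mathcal N_i$. These measures have bounded densities, and $\beta E\le-3L^2/8+o(1)$ on their supports.

In case (II), (D.3)–(D.5) give $\|\bar\mu-\bar\rho\|_+\le\beta^{-d/2}b_i\,(j_i+C\delta+o(1))$, where $C$ depends only on $\theta_i$. The two measures have equal mass, so the same bound holds for $\|\bar\rho-\bar\mu\|_+$. Choose $\delta$ with $j_i+C\delta<j$. ∎

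### D.3. Proof of Theorem 2

**Step 1: The initial measure.** By Proposition 1, $H_\eta=H_0$, so $\mathcal R_{D/2}(\{a\})=\{a\}$. By (A.1), some $k_1\le e^{\beta D/2}$ has $\mathrm{cost}_{k_1}\le Ce^{-\beta D/2}$. Proposition 3 and Lemma 2(b) give $\|\rho_{k_1}-\varpi1_A/Z\|\to0$.

Since $k_1=o(N)$, contraction lets us assume that $\rho_0=\varpi1_A/Z$. Write $Z\rho_k=f_k\varpi$. Contraction against the step $(\varpi,\varpi)$ gives $f_k\le1$. Put
$$m_k=\rho_k(A),\qquad m_k^i=\rho_k(B_i),\qquad m_k^\circ=1-m_k-\sum_im_k^i .$$
All estimates below are uniform over indices up to a fixed multiple of $N$.

**Step 2: Most times are in local equilibrium.** By Lemma 1(a) and (A.1), $f_k$ is $C\beta$-Lipschitz for $k\ge1$, and
$$\sum_{k\ge1}\int|\nabla f_k|^2\varpi\le C\beta^2Z.$$
Call $k$ *good* if $k=0$ or $\int|\nabla f_k|^2\varpi\le\beta^2$. Only $O(Z)=o(N)$ indices are not good.

On the $\beta^{-1}$-neighborhoods of $A'$ and $B_i'$ we have $\varpi\ge e^{L^2/4}/C$. By Lemma 2(a), for good $k$ the function $f_k$ is constant up to $o(1)$ on each of these sets. Since $\int_{A'}\varpi\sim Z$ and $\int_{B_i'}\varpi\gg Z$, good indices satisfy
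$$f_k=m_k+o(1)\ \text{ on }A',\qquad f_k=o(1)\ \text{ on each }B_i'.\tag{D.6}$$

**Step 3: The comparison functional.** Fix $\epsilon\in(0,1)$. Take a step from Lemma 6 and a number $\alpha\in[\epsilon,2]$, and set
$$\Psi_k=Z^{-1}\|f_k\varpi-\alpha\bar\rho\|_+ .$$
Contraction gives
$$\Psi_{k+1}\le Z^{-1}\|f_k\varpi-\alpha\bar\mu\|_+\le\Psi_k+\alpha Z^{-1}\|\bar\rho-\bar\mu\|_+ .\tag{D.7}$$
Both $f_k\varpi$ and $\bar\rho$ give mass $o(Z)$ to $\{E>-D/2\}$. The pointwise statements of Lemma 6 therefore imply
$$\Psi_k\ \ge\ (m_k-\alpha)_++m_k^\circ+[\,m_k^i\,]-o(1),\tag{D.8}$$
where the bracketed term is present only for kind (II). By (D.6), equality holds in (D.8) up to $o(1)$ when $k$ is good.

**Step 4: Upper bounds on the fluxes.** First use kind (I) with all $j_i=0$, for which $\Psi_{k+1}\le\Psi_k+o(1/N)$. Starting from $k=0$ with $\alpha=1$ gives $m_k^\circ=o(1)$ for all $k$.

Next let $k$ be good, $k'\ge k$ and $\alpha=m_k+\epsilon$. Apply (D.7) and (D.8) with the same step, and then with kind (II). Since $\epsilon>0$ and $j>j_*(\theta_i)$ are arbitrary, we get
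$$m_{k'}\le m_k+o(1),\qquad m^i_{k'}\le m_k^i+v_i\,m_k\,\frac{k'-k}N+o(1).\tag{D.9}$$
The increments of $m,m^1,\dots,m^n$ add up to $o(1)$. So each is at most $C(k'-k)/N+o(1)$ in absolute value. Every index is preceded within $o(N)$ by a good one, so this bound holds for all $k\le k'$.

Along a subsequence, $m_{\lfloor tN\rfloor}$ and $m^i_{\lfloor tN\rfloor}$ therefore converge locally uniformly to Lipschitz functions $m(t)$ and $m^i(t)$. The function $m$ is nonincreasing, and
$$m(0)=1,\qquad m+\sum_im^i=1,\qquad\dot m^i\le v_im\quad\text{a.e.}\tag{D.10}$$

**Step 5: A lower bound on the total flux.** Take $t<t'$, $0<\alpha<m(t')$, and a step of kind (I) with any $j_i<j_*(\theta_i)$. Recall that $\varpi\ge e^{L^2/4}$ on $A'$ and $B_i'$, while $\nu^\pm\le C$. For good $k\le t'N$ and large $\beta$, (D.6) thus gives
$$f_k\varpi-\alpha\bar\rho\ge\alpha\nu^+\ \text{ on }A',\qquad f_k\varpi-\alpha\bar\rho\le-\alpha\nu^-\ \text{ on each }B_i' .$$
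So subtracting $\alpha\nu^+$ lowers the mass of the positive part by exactly $\alpha\int\nu^+$, and adding $\alpha\nu^-$ leaves it unchanged. The first inequality in (D.7) yields
$$\Psi_{k+1}\le\Psi_k-\frac{\alpha\sum_ib_ij_i-o(1)}N .$$
At the $o(N)$ indices that are not good, $\Psi_{k+1}\le\Psi_k+C/N$. Summing from a good index $tN+o(N)$ up to $t'N$ and using (D.8), we obtain
$$m(t')-m(t)\le-\alpha\,(t'-t)\sum_ib_ij_i .$$
Let $\alpha\uparrow m(t')$ and $j_i\uparrow j_*(\theta_i)$. With $v=\sum_iv_i$, this gives $\dot m\le-vm$ almost everywhere. Where $m=0$, the same inequality holds by monotonicity.

Since $\dot m+\sum_i\dot m^i=0$, this inequality and those in (D.10) must all be equalities. Hence
$$m(t)=e^{-vt},\qquad m^i(t)=\frac{v_i}v\,(1-e^{-vt}).$$
The limit does not depend on the subsequence. By (D.1), this is the statement of Theorem 2. ∎
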